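# Absolute regularity of a band-limited Gaussian vector process under renewal sampling: the critical rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary Gaussian process in $\mathbb R^d$, $d\ge2$, is observed at renewal instants of mean rate $\theta$, and only the observed values are kept. The components are i.i.d. moving averages whose kernel decays at a stretched exponential rate and whose spectrum fills a band with Nyquist rate $\nu$. Such a process is not strongly mixing. The gaps between instants have a density of bounded variation and an exponential moment. We show that the sampled sequence is absolutely regular, at a stretched exponential rate, if $\theta<d\nu/(d-1)$. If $\theta>d\nu/(d-1)$, all its coefficients of absolute regularity equal one. When the gaps are also kept, strong mixing fails as soon as $\theta>\nu$. An application to kernel density estimation is given.

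*AMS classifications:* Primary 60G10; Secondary 60G15, 62G07, 94A20

*Keywords:* Absolute regularity; Strong mixing; Renewal sampling; Band-limited process; Density estimation

## 1. Introduction

We study the dependence in the sequence $Y_j=X(t_j)$ obtained by observing a stationary $\mathbb R^d$-valued process $X$ at the instants $t_j$ of an independent renewal process. Many procedures use these values and ignore the instants. One of them is the kernel density estimate

$$f_n(x)=(nb_n^d)^{-1}\sum_{j=1}^nK((x-Y_j)/b_n).\tag{1.1}$$

Masry (1983) and Wu (1997) analysed $f_n$ for strongly mixing $X$. In Wu's proof of the uniform rate $(n^{-1}\log n)^{1/(d+2)}$, dependence at lag $p$ is controlled by averaging a power of the mixing coefficient of $X$ over the law of $t_p$. Charlot and Rachdi (2008) and Brandes et al. (2023) proved general inheritance theorems of this form. These bounds say nothing when $X$ is not mixing. In other directions, Berger and Strobel (2026) showed that renewal sampling makes almost periodic processes asymptotically stationary, and Kumar (2013) studied the recovery of a scalar band-limited signal from samples at unknown locations.

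**Definition 1.1.** Write $\mathrm{TV}(U,V)=\sup_A|P(U\in A)-P(V\in A)|$. For a stationary sequence $Y$, let $\beta(p)$ be the total variation distance between the joint law of $(Y_j)_{j\le0}$ and $(Y_j)_{j\ge p}$ and the product of their laws. Let $\alpha(p)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ and $B$ determined by these two halves. The sequence is *absolutely regular* if $\beta(p)\to0$ and *strongly mixing* if $\alpha(p)\to0$. Always $\alpha(p)\le\beta(p)$.

How densely can a vector process that is not mixing be sampled if the data are to be mixing? We answer this for absolute regularity and for the band-limited Gaussian processes and renewal schemes of Section 2. Theorem 3.1 shows that the critical sampling rate is not the Nyquist rate $\nu$ but

$$\theta_c=\frac{d}{d-1}\,\nu ,$$

whatever the shape of the spectrum or of the gap density. For $\nu<\theta<\theta_c$, the past values together with their instants determine the whole path (Proposition 3.1). The values alone are nevertheless absolutely regular. We do not settle the case $\theta=\theta_c$, and for $\theta>\theta_c$ we disprove absolute regularity but not strong mixing.

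A count explains the constant. Per unit time, the path has $d\nu$ degrees of freedom and the unrecorded instants have $\theta$, while the data consist of $d\theta$ numbers. These balance at $\theta_c$. The main work is to show that, below $\theta_c$, the degrees of freedom suffice to move any one observation while almost fixing the infinitely many others.

Below, $C$ and $c$ are positive constants that may change from line to line, and $\|\cdot\|$ is the Euclidean norm.

## 2. Assumptions and preliminaries

**Assumption 1.** We have $d\ge2$ and $X(t)=\int\varphi(t-s)\,dW(s)$, where $W$ is a two-sided standard Brownian motion in $\mathbb R^d$. The kernel $\varphi$ is real and continuous, and $|\varphi(t)|\le C\exp(-|t|^\gamma)$ for some $0<\gamma<1$. Its Fourier transform $\hat\varphi(\lambda)=\int e^{-i\lambda t}\varphi(t)\,dt$ is nonzero exactly on $(-\pi\nu,\pi\nu)$, where $0<\nu<\infty$.

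Put $\operatorname{sinc}x=x^{-1}\sin x$. Expanding $\varphi(t-\cdot)$ in the orthonormal system $\nu^{1/2}\operatorname{sinc}(\pi(\nu s-l))$ gives

$$X(t)=\sum_{l\in\mathbb Z}\xi_l\varphi_l(t),\qquad \varphi_l(t)=\nu^{-1/2}\varphi(t-l/\nu),\tag{2.1}$$

with independent standard normal vectors $\xi_l$. By the Paley–Wiener theorem, the paths are a.s. entire, of exponential type at most $\pi\nu$, and of polynomial growth on $\mathbb R$.

**Assumption 2.** We have $t_0=0$, and the gaps $\tau_j=t_j-t_{j-1}$, $j\in\mathbb Z$, are positive, i.i.d. and independent of $W$. They have mean $1/\theta$ and a density $g$ of bounded variation, and $Ee^{c\tau_1}<\infty$ for some $c>0$.

Both assumptions are in force throughout. For every $i$, the pair $(X(t_i+\cdot),(\tau_{i+j})_j)$ has the same law as $(X,(\tau_j)_j)$, so $Y$ is stationary. Chernoff's bound gives

$$P(|t_j|<|j|/(2\theta))\le e^{-c|j|}.\tag{2.2}$$

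The *spectrum* of a function is the support of its Fourier transform. The first lemma collects known results.

**Lemma 2.1.**

(i) *(Cameron–Martin.) If $\xi$ is a sequence of independent standard normal variables and $a$ is a fixed sequence, then $\mathrm{TV}(\xi+a,\xi)\le\|a\|_{\ell^2}\le\|a\|_{\ell^1}$. If $h\in L^2(\mathbb R;\mathbb R^d)$ has spectrum in $[-\sigma,\sigma]$ with $\sigma<\pi\nu$, then $\mathrm{TV}(X+h,X)\le C_\sigma\|h\|_{L^2}$.*

(ii) *(Carbery and Wright, 2001.) If $Q$ is a nonzero polynomial of degree at most $D$ in a standard normal vector, then $P(|Q|\le x(E|Q|^2)^{1/2})\le CDx^{1/D}$ for all $x>0$, with $C$ absolute.*

(iii) *(Ingham, 1934.) For each $\delta>0$ there is a real function $\psi$ with spectrum in $[-\delta,\delta]$ such that $\psi(0)=1$ and $|\psi(t)|\le C\exp(-|t|^{0.99})$.*

(iv) *(Bradley, 1980; see also Bradley, 2005.) If a stationary sequence is mixing in the ergodic-theoretic sense, then either $\beta(p)\to0$ or $\beta(p)=1$ for all $p$.*

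The second statement in (i) holds because $h=\varphi*u$ with $\|u\|_{L^2}\le C_\sigma\|h\|_{L^2}$. We shall often apply (i) conditionally on variables independent of the Gaussian ones being shifted. Part (ii) extends to complex coefficients by taking the real or the imaginary part.

The next three lemmas are proved in Appendix A. The first says that, to first order, $Y_0$ can be moved in any direction by changing the path by $h$ and the instants by $s_j$, with almost no effect on the other observations.

**Lemma 2.2.** *Let $\theta<\theta_c$. There is $\sigma<\pi\nu$ such that, for all large $n$ divisible by $2d$, the following holds outside an event of probability at most $C\exp(-n^{0.04})$. For each unit vector $e\in\mathbb R^d$ there are a function $h:\mathbb R\to\mathbb R^d$ with spectrum in $[-\sigma,\sigma]$ and real numbers $s_j$, $|j|<n/2$, such that*

(a) $\|h(t)\|\le\exp(n^{0.97}-|t|^{0.99})$ *and* $|s_j|\le\exp(n^{0.97})$;

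(b) $h(t_j)+s_jX'(t_j)=e\,1_{\{j=0\}}$ *for* $|j|<n/2$;

(c) $\|h(t_j)\|\le\exp(-|j|^{0.98})$ *for* $|j|\ge n/2$.

The second says that a small noise can be added to all observations at once without being detected. Let $\zeta_j$ be standard normal vectors in $\mathbb R^d$, independent of each other and of everything else. Put

$$\kappa=\gamma/2,\qquad \varepsilon_{N,j}=\exp(-\max(N,|j|)^\kappa),\qquad Y^N_j=Y_j+\varepsilon_{N,j}\zeta_j .$$

**Lemma 2.3.** *If $\theta<\theta_c$, then the two-sided sequences $Y^N$ and $Y$ satisfy $\mathrm{TV}(Y^N,Y)\le C\exp(-N^c)$.*

For the third, let $[x]$ be the vector of integer parts of the coordinates of $x/\varepsilon$, and let $H$ denote Shannon entropy.

**Lemma 2.4.** *For every $\theta$ there is $C$ such that, for $0<\varepsilon<1$,*

$$H_\varepsilon\equiv\lim_{n\to\infty}n^{-1}H([Y_1],\dots,[Y_n])\le(1+d\nu/\theta)\log(1/\varepsilon)+C .$$

Several ideas in the proofs come from elsewhere. Lemma 2.2 is an analytic counterpart of interpolation for normal bundles of rational curves (Sacchiero, 1980; Atanasov et al., 2019), and it borrows the device of specializing the curve. It also uses a crude form of restricted invertibility (Bourgain and Tzafriri, 1987) and the classical device of spending spare bandwidth on a decaying multiplier. Bounding total variation by adding a small noise is familiar on Wiener space (Nourdin and Poly, 2013). Lemma 2.4 bounds an information dimension rate in the sense of Geiger and Koch (2019), who computed that rate for Gaussian sequences.

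## 3. Absolute regularity of the sampled sequence

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold, and let $\theta_c=d\nu/(d-1)$.*

(i) *If $\theta<\theta_c$, then $\beta(p)\le C\exp(-p^c)$ for all $p\ge1$. In particular $Y$ is strongly mixing.*

(ii) *If $\theta>\theta_c$, then $\beta(p)=1$ for all $p\ge1$.*

**Proof.** Define

$$U_j=\int_0^\infty\varphi(t_j-s)\,dW(s)\quad(j>0),\qquad U_j=\int_{-\infty}^0\varphi(t_j-s)\,dW(s)\quad(j<0).$$

The families $(U_j)_{j<0}$ and $(U_j)_{j>0}$ are independent. By Assumption 1 and (2.2), for every $\theta$,

$$E\|Y_j-U_j\|\le CE\exp(-|t_j|^\gamma/2)\le C\exp(-c|j|^\gamma).\tag{3.1}$$

(i) Condition on $W$ and the instants. Since $\kappa<\gamma$, Lemma 2.1(i) and (3.1) give

$$\mathrm{TV}\big((Y_j^N)_{|j|\ge N},(U_j+\varepsilon_{N,j}\zeta_j)_{|j|\ge N}\big)\le\sum_{|j|\ge N}e^{|j|^\kappa}E\|Y_j-U_j\|\le C\exp(-N^c).$$

Together with Lemma 2.3, this shows that the joint law of $(Y_j)_{j\le-N}$ and $(Y_j)_{j\ge N}$ is within $C\exp(-N^c)$ of a product law. It is then within three times that distance of the product of its marginals. This bounds $\beta(2N)$, and $\beta$ is nonincreasing.

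(ii) Fix $p,m\ge1$. Put $B=(Y_p,\dots,Y_{p+m-1})$ and $\mathcal P=\sigma(Y_j,\ j\le0)$. Given the instants, $B$ is a nondegenerate Gaussian vector, because the spectral density is positive on an interval. Hence $B$ has a density on $\mathbb R^{dm}$. Let $a$ be the mass of the absolutely continuous part of the conditional law of $B$ given $\mathcal P$. Then $E(1-a)\le\beta(p)$.

Suppose the absolutely continuous part of a law on $\mathbb R^{dm}$ has density $u$, and put $a_L=\int\min(u,L)$. By concavity of entropy, the quantization of this law has entropy at least $a_L\log(a_L/(L\varepsilon^{dm}))$. Let $\varepsilon\to0$ and then $L\to\infty$, and apply Fatou's lemma to the conditional laws of $B$. We obtain

$$\liminf_{\varepsilon\to0}\frac{H([B]\mid\mathcal P)}{\log(1/\varepsilon)}\ge dm\,Ea\ge dm(1-\beta(p)).$$

On the other hand, by stationarity,

$$H([B]\mid\mathcal P)\le H\big([Y_1],\dots,[Y_{p+m-1}]\ \big|\ [Y_j],\,j\le0\big)=(p+m-1)H_\varepsilon .$$

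Using Lemma 2.4 and letting $m\to\infty$ gives $d(1-\beta(p))\le1+d\nu/\theta$. The right side is less than $d$ when $\theta>\theta_c$, so $\beta(p)$ does not tend to zero.

By (3.1), bounded Lipschitz functions of two blocks of fixed length become uncorrelated as the blocks separate. Thus $Y$ is mixing in the ergodic-theoretic sense, and Lemma 2.1(iv) completes the proof. ∎

Above the Nyquist rate, the conclusion of (i) depends on discarding the instants. This follows from a classical uniqueness theorem.

**Proposition 3.1.** *Suppose Assumptions 1 and 2 hold and $\theta>\nu$. Then $(\tau_j,Y_j)_{j\le0}$ determines $X$ a.s., and the sequence $(\tau_j,Y_j)$ has $\alpha(p)=1/4$ for all $p$.*

**Proof.** Consider a nonzero entire function of exponential type at most $\pi\nu$ with polynomial growth on $\mathbb R$. By the Cartwright–Levinson theorem (Levin, 1996), its real zeros have upper density at most $\nu$ on each half-line. The instants have density $\theta>\nu$ on each half-line. Hence two copies of $X$ that are conditionally independent given $(\tau_j,Y_j)_{j\le0}$ coincide, and $X$ is a function of these variables. Likewise $X(t_p+\cdot)$ is a function of $(\tau_j,Y_j)_{j\ge p}$.

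Let $X_1$ be the first coordinate of $X$, and put

$$A=\Big\{\int_0^LX_1(t)\,dt>0\Big\},\qquad B=\Big\{\int_{t_p}^{t_p+L}X_1(t)\,dt>0\Big\}.$$

Both events have probability $1/2$. As $L\to\infty$, the first integral is normal with variance asymptotic to $\hat\varphi(0)^2L$, while the difference of the two integrals is bounded in probability. Therefore $P(A\cap B)\to1/2$. ∎

The same argument shows that $X$ itself is not strongly mixing, and that neither is the periodic sample $X(j/\theta)$ when $\theta>\nu$.

**Example 3.1.** Let $d=2$, and let $\hat\varphi(\lambda)=\exp\{-1/(1-\lambda^2/\pi^2)\}$ on $(-\pi,\pi)$ and zero elsewhere. Assumption 1 holds with $\nu=1$ and any $\gamma<1/2$. Take exponential gaps, as in the example of Wu (1997). The Poisson sample is absolutely regular for $\theta<2$ and is not for $\theta>2$. For $1<\theta<2$, strong mixing is lost if the gaps are recorded, and also if they are replaced by their mean.

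We return to the estimate (1.1). The next result needs neither mixing of the underlying process nor the exact value of $\theta_c$. Given Theorem 3.1(i), its proof is standard.

**Proposition 3.2.** *Suppose Assumptions 1 and 2 hold, with any $\theta$. Let $\Phi:\mathbb R^d\to\mathbb R^d$ be a Borel map such that $\Phi(X(0))$ has a Lipschitz density $f$ and a finite absolute moment of some order $\rho>0$. Let $f_n$ be (1.1) computed from $\Phi(Y_1),\dots,\Phi(Y_n)$, where $K$ is a compactly supported Lipschitz probability density and $b_n=(n^{-1}\log n)^{1/(d+2)}$. Then*

$$\sup_{x\in\mathbb R^d}|f_n(x)-f(x)|=O(b_n)\quad a.s.$$

**Proof.** Choose an integer $k$ with $\theta/k<\theta_c$. Each of the $k$ subsequences $(Y_{kj+i})_j$ is a renewal sample with gap density $g^{*k}$, so Theorem 3.1(i) applies to it. Cut each subsequence into blocks of length $\lceil(\log n)^A\rceil$, with $A$ large. By the coupling lemma of Berbee (1979), outside an event of probability $O(n^{-2})$ its even-numbered blocks agree with independent blocks having the same laws. The same holds for its odd-numbered blocks.

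The variables $\Delta_j=K((x-\Phi(Y_j))/b_n)$ are bounded and have variance at most $Cb_n^d$. Let $R$ be the correlation function of $X_1$. Gebelein's (1941) inequality gives $|\operatorname{cov}(\Delta_0,\Delta_j)|\le Cb_n^dE|R(t_j)|$, and $\sum_jE|R(t_j)|<\infty$ by (2.2). By Bernstein's inequality, each centred sum over independent blocks is at most $Cnb_n^{d+1}$ in modulus, except with probability $2n^{-A'}$. Here $A'$ can be made arbitrarily large by increasing $C$.

Apply this on a grid of mesh $b_n^{d+2}$ in the ball $\|x\|\le n^{2/\rho}$. The Lipschitz property of $K$ and the Borel–Cantelli lemma give $f_n-Ef_n=O(b_n)$ uniformly on the ball, a.s. Also $|Ef_n-f|\le Cb_n$.

Outside the ball, $f_n$ vanishes for all large $n$, a.s., by the moment condition. A Lipschitz density puts mass at least $cf(x)^{d+1}$ within distance one of $x$. Hence $f(x)\le C\|x\|^{-\rho/(d+1)}=O(b_n)$ outside the ball. ∎

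## Appendix A

**Proof of Lemma 2.2.** Put $\sigma_0=\pi\theta(d-1)/d$, which is less than $\pi\nu$ by hypothesis. Choose $\delta>0$ with $\sigma=\sigma_0+3\delta<\pi\nu$, and take $\psi$ from Lemma 2.1(iii). Write

$$n=2m=dk,\qquad J=\{-m,\dots,m-1\},\qquad T=t_m-t_{-m},\qquad D=(d-1)n .$$

All inequalities below are for large $n$. Use Bernstein's inequality, (2.2), the boundedness of $g$ and the normality of $X'(t_j)$. Outside an event of probability at most $C\exp(-n^{0.04})$, they give

$$|t_j-j/\theta|\le n^{0.55},\quad \tau_j\ge e^{-n^{0.05}}\quad(|j|\le m),\qquad |t_j|\ge|j|/(2\theta)\quad(|j|\ge m),\tag{A.1}$$

$$e^{-n^{0.05}}\le\|X'(t_j)\|\le n\quad(|j|\le m).\tag{A.2}$$

Almost surely no coordinate of any $X'(t_j)$ is zero. We fix instants satisfying (A.1). Then $T=n/\theta+O(n^{0.55})$ and $\pi(d-1)k/T=\sigma_0+o(1)$.

*Step 1: a Vandermonde determinant.* Put $z(t)=e^{2\pi it/T}$, $z_j=z(t_j)$ and $w_j=e^{2\pi ij/n}$ for $j\in J$. Then $|z_j-w_j|\le Cn^{-0.45}$. If $j$ and $j'$ are at distance $l\ge1$ modulo $n$, then $|w_j-w_{j'}|\ge4l/n$. Consequently the ratio $|z_j-z_{j'}|/|w_j-w_{j'}|$ is at least $1-Cn^{0.55}/l$.

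We use this bound for $l>n^{0.56}$. For smaller $l$, the lower bound on the gaps in (A.1) shows that the ratio is at least $\exp(-2n^{0.05})$. Each value of $l$ occurs for at most $n$ pairs, and $\prod_{j<j'}|w_j-w_{j'}|=n^{n/2}\ge1$. Therefore

$$V\equiv\prod_{j<j'}|z_j-z_{j'}|\ge\exp(-2n^{1.61}-Cn^{1.55}\log n)\ge\exp(-n^{1.62}).\tag{A.3}$$

*Step 2: a special curve.* For $v=(v_j)_{j\in J}$ with $v_j\in\mathbb C^d$, define linear forms on $\mathbb C^d$ by

$$\ell_{ja}(x)=v_{j,a+1}x_a-v_{j,a}x_{a+1},\qquad j\in J,\ 1\le a<d .$$

If no coordinate of $v_j$ is zero, the forms $\ell_{j1},\dots,\ell_{j,d-1}$ vanish together exactly on the multiples of $v_j$.

Let $\mathcal H$ be the space of $d$-tuples $q=(q_1,\dots,q_d)$ of complex polynomials of degree less than $(d-1)k$. Its dimension is $D$. Let $M(v)$ be the $D\times D$ matrix, in the monomial basis, of the map $q\mapsto(\ell_{ja}(q(z_j)))_{j,a}$. Then $\det M(v)$ is a homogeneous polynomial of degree $D$ in $v$.

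Put $\chi(x)=\int_1^2e^{i\mu x}\,d\mu$, so that $|\chi|\ge1/2$ on $[-1,1]$. Define

$$\omega_a=\pi k(2a-d-1)/T,\qquad v^0_{j,a}=\chi(t_j/T)\,e^{i\omega_at_j},\qquad1\le a\le d .$$

For $v=v^0$ we have $\ell_{ja}(q(z_j))=v^0_{j,a}\,(z_j^kq_a(z_j)-q_{a+1}(z_j))$.

The map $q\mapsto(z^kq_a-q_{a+1})_{a<d}$ sends $\mathcal H$ into the space of $(d-1)$-tuples of polynomials of degree less than $n$, which also has dimension $D$. An element of its kernel satisfies $q_d=z^{(d-1)k}q_1$, and so is zero by the degree bound. The matrix of this map is therefore a nonsingular integer matrix, with determinant of modulus at least one. Evaluation at the points $z_j$ contributes $d-1$ Vandermonde determinants. Hence

$$|\det M(v^0)|\ge2^{-D}V^{d-1}.\tag{A.4}$$

*Step 3: the random curve.* The function $\chi(t/T)e^{i\omega_at}$ has $L^2$ norm $(2\pi T)^{1/2}$ and spectrum $\omega_a+[1/T,2/T]$. This interval lies in $[-\sigma,\sigma]$. It is at distance at least $1/T$ from zero, because $\omega_a\in(\pi/T)\mathbb Z$. The function therefore equals $\varphi'*u_a$ for a complex function $u_a$ with $\|u_a\|_{L^2}\le CT^{3/2}$.

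From now on let $v_j=X'(t_j)=\int\varphi'(t_j-s)\,dW(s)$. Take a real orthonormal basis $(\phi_l)$ of the span of the functions $\varphi'(t_j-\cdot)$, $j\in J$. Put $\eta_{al}=\int\phi_l\,dW_a$ and $\eta^0_{al}=\int\phi_lu_a$. Then $\eta$ is a standard normal vector and $\|\eta^0\|\le n^2$. One and the same linear map sends $\eta$ to $v$ and $\eta^0$ to $v^0$.

Thus $\det M(v)=Q(\eta)$ and $\det M(v^0)=Q(\eta^0)$ for a homogeneous polynomial $Q(x)=\sum_{|\mathbf j|=D}c_{\mathbf j}x^{\mathbf j}$. Projection onto the Hermite polynomials of total degree $D$, followed by the Cauchy–Schwarz inequality, gives

$$E|Q(\eta)|^2\ge\sum\mathbf j!\,|c_{\mathbf j}|^2\ge\sum|c_{\mathbf j}|^2\ge|Q(\eta^0)|^2\,\|\eta^0\|^{-2D}.$$

By (A.3) and (A.4), $(E|Q(\eta)|^2)^{1/2}\ge\exp(-n^{1.65})$. Lemma 2.1(ii) now shows that

$$|\det M(v)|\ge\exp(-n^{1.7})\tag{A.5}$$

except with conditional probability at most $C\exp(-n^{0.6})$. The rest of the proof is deterministic, given (A.1), (A.2) and (A.5).

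*Step 4: interpolation at most instants.* Each row of $M(v)$ has norm at most $n^2$, so any set of rows spans a parallelepiped of volume at most $n^{2D}$. Delete rows one at a time, as long as some row is within distance $\exp(-n^{0.85})$ of the span of the other remaining rows. Each deletion multiplies the volume by at least $\exp(n^{0.85})$. By (A.5), at most $2n^{0.85}$ rows are deleted. The remaining rows admit a biorthogonal system of vectors of norm at most $\exp(n^{0.85})$.

Let $J_1$ be the set of $j\in J$ with $|j|>n^{0.9}$ for which no row $(j,a)$ was deleted. Then $|J\setminus J_1|\le3n^{0.9}$. Given real numbers $y_{ja}$, $j\in J_1$, the biorthogonal system provides $q\in\mathcal H$ such that the function

$$\tilde q(t)=\operatorname{Re}\{e^{-i\pi(d-1)kt/T}q(z(t))\}$$

satisfies

$$\ell_{ja}(\tilde q(t_j))=y_{ja}\quad(j\in J_1),\qquad\sup_t\|\tilde q(t)\|\le D^{3/2}e^{n^{0.85}}\max|y_{ja}| .$$

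Here we have used that the forms $\ell_{ja}$ now have real coefficients. The spectrum of $\tilde q$ lies in $[-\sigma_0-\delta,\sigma_0+\delta]$.

*Step 5: the remaining instants.* For each coordinate vector $e_b$, apply Step 4 with $y_{ja}=\psi(t_j)\ell_{ja}(e_b)$, and call the result $\tilde q_b$. For $j\in J_1$ we have $|t_j|\ge cn^{0.9}$, so $|y_{ja}|\le Cn\exp(-cn^{0.891})$. Hence $\sup_t\|\tilde q_b(t)\|\le1/(2d)$.

Let $F(t)$ be the $d\times d$ matrix with columns $\psi(t)e_b-\tilde q_b(t)$. It is bounded, and $F(0)$ is within $1/2$ of the identity in operator norm. For $j\in J_1$, the range of $F(t_j)$ is contained in $\mathbb RX'(t_j)$. Put

$$S(t)=\prod_{j\in J\setminus J_1,\ j\ne0}\frac{\sin((t_j-t)/T)}{\sin(t_j/T)} .$$

By (A.1), each denominator has modulus at least $\exp(-2n^{0.05})$, so $|S|\le\exp(6n^{0.95})$. The spectrum of $S$ lies in $[-3n^{0.9}/T,3n^{0.9}/T]\subset[-\delta,\delta]$. Finally, define

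$$h(t)=\psi(t)S(t)F(t)F(0)^{-1}e .$$

Its spectrum lies in $[-\sigma,\sigma]$, and $\|h(t)\|\le\exp(n^{0.96}-|t|^{0.99})$. Moreover $h(0)=e$, and $h(t_j)\in\mathbb RX'(t_j)$ for all $j\in J\setminus\{0\}$. These relations define numbers $s_j$ satisfying (b). The bound on $s_j$ in (a) follows from (A.2), and (c) follows from the last part of (A.1). ∎

**Proof of Lemma 2.3.** It suffices to prove that, for large $N$,

$$\mathrm{TV}(Y^N,Y^{N+1})\le C\exp(-N^c).\tag{A.6}$$

Indeed, these bounds can be summed, $Y^N\to Y$ coordinatewise as $N\to\infty$, and total variation is lower semicontinuous under weak convergence.

Put $\varepsilon=\exp(-N^\kappa)$ and $r=\varepsilon^{4/5}$. Let $n$ be the least multiple of $2d$ exceeding $N^\kappa$, and take $\sigma$ from Lemma 2.2.

*Step 1: linearization.* Let $\eta_l\in\mathbb R^d$ and $\eta'_j\in\mathbb R$ be new independent standard normal variables, and let $I_j=1_{\{|j|\le2N\}}$. Define

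$$Z(t)=\sum_{l\in\mathbb Z}(1+|l|)^{-2}\eta_l\operatorname{sinc}(\sigma t-\pi l),$$

$$\tilde Y_j=(X+rZ)(t_j+rI_j\eta_j'),\qquad\bar Y_j=Y_j+rZ(t_j)+rI_j\eta'_jX'(t_j).$$

Since $E\|Z\|_{L^2}<\infty$, Lemma 2.1(i) shows that replacing $X+rZ$ by $X$ changes the law of $\tilde Y$ by at most $Cr$. After this replacement, the conditional law given the perturbed instants depends only on their differences, because $X$ is stationary. These differences are the $\tau_j$, with at most $4N+2$ of them shifted by amounts independent of the gaps and of mean modulus at most $Cr$. As $\int|g(x+s)-g(x)|\,dx\le C|s|$, we obtain

$$\mathrm{TV}(\tilde Y,Y)\le CNr .$$

For $|j|>2N$ we have $\tilde Y_j=\bar Y_j$. For $|j|\le2N$, Taylor's formula gives $E\|\tilde Y_j-\bar Y_j\|\le Cr^2$, since $E\|X''(0)\|$ and $E\sup_t\|Z'(t)\|$ are finite.

For $N'\in\{N,N+1\}$, let a superscript $N'$ denote addition of the noise $\varepsilon_{N',j}\zeta_j$. Since $\kappa<1/2$, we have $\varepsilon_{N',j}\ge\varepsilon^{\sqrt2}$ for $|j|\le2N$. Lemma 2.1(i), applied to $\zeta$, bounds $\mathrm{TV}(\tilde Y^{N'},\bar Y^{N'})$ by $CNr^2\varepsilon^{-\sqrt2}$. Therefore

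$$\mathrm{TV}(Y^{N'},\bar Y^{N'})\le CNr+CNr^2\varepsilon^{-\sqrt2}\le CN\varepsilon^{0.18}.\tag{A.7}$$

*Step 2: absorbing the extra noise.* The sequence $\bar Y^N$ has the law of $\bar Y^{N+1}+y$, where $y$ is independent of everything else. Here $y_i=0$ for $|i|>N$, and the remaining $y_i$ are centred normal vectors with coordinate variance at most $\varepsilon^2$.

Condition on $X$, the instants and $y$. Then $\bar Y^{N+1}=Y+\Lambda(\eta,\eta',\zeta)$, where $\Lambda$ is the linear map

$$\Lambda_j(\eta,\eta',\zeta)=rZ(t_j)+rI_j\eta_j'X'(t_j)+\varepsilon_{N+1,j}\zeta_j .$$

By Lemma 2.1(i), the conditional distance between $\bar Y^{N+1}+y$ and $\bar Y^{N+1}$ is at most the $\ell^1$ norm of any preimage of $y$ under $\Lambda$. We now construct a small preimage.

Outside an event of probability at most $CN\exp(-n^{0.04})$, the following holds for every $|i|\le N$: we have $|t_i|\le N^2$, and the conclusion of Lemma 2.2 holds for the process and instants recentred at $t_i$. Fix such an $i$ and a unit vector $e$. Take the corresponding $h$ and $s_j$, and put $h_i=h(\cdot-t_i)$. Give the arguments of $\Lambda$ the values

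$$\eta_l=r^{-1}(1+|l|)^2h_i(\pi l/\sigma)\quad(l\in\mathbb Z),$$

$$\eta'_{i+j}=s_j/r\quad(|j|<n/2),\qquad\zeta_{i+j}=-h_i(t_{i+j})/\varepsilon_{N+1,i+j}\quad(|j|\ge n/2),$$

with all other entries zero. Shannon's sampling formula gives $rZ=h_i$, and $I_{i+j}=1$ for $|j|<n/2$. By Lemma 2.2(b), the image under $\Lambda$ is $e$ at index $i$ and zero at every other index.

For $j\ne0$ we have $\max(N+1,|i+j|)\le N+|j|$, so $\varepsilon_{N+1,i+j}\ge\varepsilon\exp(-|j|^\kappa)$. By Lemma 2.2(a) and (c), the preimage just constructed has $\ell^1$ norm at most

$$CN^4r^{-1}e^{n^{0.97}}+C\varepsilon^{-1}\sum_{|j|\ge n/2}e^{|j|^\kappa-|j|^{0.98}} .$$

Take $e=y_i/\|y_i\|$, multiply by $\|y_i\|$ and sum over $|i|\le N$. This gives a preimage of $y$. Since $E\|y_i\|\le C\varepsilon$, we obtain

$$\mathrm{TV}(\bar Y^N,\bar Y^{N+1})\le CNe^{-n^{0.04}}+CN^5\varepsilon^{1/5}e^{n^{0.97}}+CNe^{-n^{0.9}} .$$

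Because $N^\kappa<n\le N^\kappa+2d$, the right side is at most $C\exp(-N^c)$. Together with (A.7), this proves (A.6). ∎

**Proof of Lemma 2.4.** We use the elementary bound $H(U)\le\log(1+E|U|)+C$ for integer-valued $U$. Put $L=\lceil n\nu/\theta\rceil$. Let $\mathcal D$ consist of $[t_1],\dots,[t_n]$ and $[\xi_0],\dots,[\xi_L]$, with $\xi_l$ as in (2.1). Applying the bound to the increments $[t_j]-[t_{j-1}]$ and to the coordinates of $[\xi_l]$ gives

$$H(\mathcal D)\le(n+d(L+1))(\log(1/\varepsilon)+C).\tag{A.8}$$

Let $t_j^*=\varepsilon[t_j]$, and define

$$\hat Y_j=\sum_{l=0}^L\varepsilon[\xi_l]\varphi_l(t_j^*),\qquad\rho_{j,n}=E\sum_{l\notin[0,L]}|\varphi_l(t_j^*)| .$$

The vector $\hat Y_j$ is a function of $\mathcal D$. Since $E\|X(t)-X(s)\|\le C|t-s|$ and $\sup_t\sum_l|\varphi_l(t)|<\infty$, the series (2.1) gives

$$E\|Y_j-\hat Y_j\|\le C\varepsilon+C\rho_{j,n}.$$

It follows that

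$$H([Y_j]\mid\mathcal D)\le H([Y_j]-[\hat Y_j])\le C+C\rho_{j,n}/\varepsilon .\tag{A.9}$$

The numbers $\rho_{j,n}$ are bounded. For each $x>0$, the law of large numbers and the decay of $\varphi$ show that they tend to zero uniformly over $xn\le j\le(1-x)n$. Hence $n^{-1}\sum_{j\le n}\rho_{j,n}\to0$.

Add (A.8) to the sum of (A.9) over $1\le j\le n$, divide by $n$, and let $n\to\infty$ with $\varepsilon$ fixed. This gives the stated bound. ∎
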